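\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\SN}{\operatorname{SN}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Random covariant quantum channels with arbitrary symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

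\begin{abstract}
Twirling a random Stinespring channel on $\M_d$ over a compact group produces a random covariant channel, whose entanglement properties change with the environment dimension $s$. In this paper, we ask which feature of the symmetry determines the thresholds in $s$, and which thresholds a symmetry can produce. We allow any compact group, acting on the output by the input representation or by its conjugate. Our statements hold with probability tending to one as $d\to\infty$, for $s\geq(\log d)^{11}$. In this range the positive partial transpose (PPT) transition takes place at $s=4\kappa$, where $\kappa$ is the largest ratio of multiplicity to dimension in the tensor product of the two representations. We then show that $d^{\alpha+o(1)}$ and $d^{\beta+o(1)}$, with $\alpha,\beta\geq0$, are the PPT and entanglement breaking thresholds of some sequence of symmetries if and only if $\max(\alpha,2\alpha-1)\leq\beta\leq\alpha+1$. One extreme case is given by random Weyl (or Pauli) channels, which are PPT and have Schmidt number $\max(1,d/s)$ up to logarithmic factors. Finally, for every symmetry, two arbitrarily correlated random covariant channels have an entanglement breaking composition once $s$ exceeds $\kappa$ by a polylogarithmic factor.
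\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Symmetry and randomness are two standard ways of making the entanglement properties of a quantum channel accessible. Given unitary representations $\pi_A,\pi_B$ of a compact group $G$ on $\C^d$, a channel $\Phi:\M_d\to\M_d$ is \emph{covariant} if
$$\Phi\big(\pi_A(g)Z\pi_A(g)^*\big)=\pi_B(g)\Phi(Z)\pi_B(g)^*\qquad(g\in G,\ Z\in\M_d).$$
For large groups, one can often decide by hand whether such a channel has \emph{positive partial transpose} (PPT) or is \emph{entanglement breaking} (EB) \cite{VW01}. For \emph{random} channels without symmetry, these properties are governed by the dimension $s$ of the environment. The PPT property appears at $s\sim4d^2$ \cite{Aub12}, and the EB property at $s=d^{3+o(1)}$ \cite{ASY14}.

Nechita and Park \cite{NP24} combined the two settings by twirling a random channel over $G$. They treated the unitary, orthogonal and hyperoctahedral groups, as well as the diagonal unitary (DUC), conjugate diagonal unitary (CDUC) and diagonal orthogonal (DOC) symmetries. Their analysis starts from an explicit parametrization of each class. It shows that the PPT transition can be absent, can occur at a very small environment dimension, or can occur near $4d$. In particular, the group of diagonal unitaries gives very different answers for $\pi_B=\pi_A$ and for $\pi_B=\overline{\pi_A}$. Random states with an abelian conserved charge were studied, in a different ensemble, in \cite{HS21}.

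\smallskip
In this work, we let the group vary and ask: \emph{which feature of a symmetry determines its thresholds, and which pairs of thresholds can occur?} By a \emph{symmetry} we mean a compact group $G$, a unitary representation $\pi_A=\pi$ on $\C^d$, and a choice of $\pi_B\in\{\pi,\overline\pi\}$. All the examples of \cite{NP24} are of this form. The answer involves one invariant of a representation $\rho$:
$$\kappa(\rho):=\max_{\sigma\text{ irreducible}}\frac{\text{multiplicity of $\sigma$ in $\rho$}}{\dim\sigma}.$$
Writing $\Inv(\pi)$ for the commutant of $\pi$, we set
$$\kappa_2:=\kappa(\pi_B\otimes\pi_A),\quad \kappa_3:=\kappa(\pi\otimes\pi\otimes\overline\pi),\quad \delta:=\dim\Inv(\pi),\quad \eta:=\max(\kappa_3,\delta).$$
Throughout, $\ell:=\log d$, and $\Phi$ is the random covariant channel with environment dimension $s$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $d\to\infty$. The symmetry and $s$ may depend on $d$ in any way.

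Our contributions are the following:
\begin{itemize}
\item \emph{PPT property}: a formula for the threshold, with its sharp constant, valid for every symmetry when $s\geq\ell^{11}$.
\item \emph{EB property}: general upper and lower bounds, and the exact set of possible pairs of threshold exponents.
\item \emph{Compositions}: a generic version of the PPT$^2$ property, up to a logarithmic factor, for every symmetry.
\end{itemize}

\begin{mainthm}\label{thmA}
For any symmetry and any $s\geq\ell^{11}$, the Choi matrix $J(\Phi)$ satisfies, in probability,
$$\lambda_{\min}\big(d\,J(\Phi)^\Gamma\big)=1-2\sqrt{\kappa_2/s}+o\big(1+\sqrt{\kappa_2/s}\big).$$
Hence, for such $s$ and fixed $\varepsilon>0$, w.h.p.\ $\Phi$ is PPT if $s\geq(4+\varepsilon)\kappa_2$, and is not PPT if $s\leq(4-\varepsilon)\kappa_2$.
\end{mainthm}

We say that a sequence of symmetries has \emph{PPT exponent} $\alpha\geq0$ if, for $s=\lceil d^t\rceil$, the channel is w.h.p.\ PPT whenever $t>\alpha$, and w.h.p.\ not PPT whenever $0<t<\alpha$. The \emph{EB exponent} $\beta\geq0$ is defined in the same way.

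\begin{mainthm}\label{thmB}
\begin{enumerate}
\item For any symmetry, if $s\geq\ell^5\eta$, then w.h.p.\ $\Phi$ is EB. Moreover, $\eta\leq d\max(1,\kappa_2)$.
\item For any symmetry, if $\ell^{11}\leq s\leq\kappa_2^2/(d\ell^5)$, then w.h.p.\ $\Phi$ is not EB.
\item A pair $\alpha,\beta\geq0$ consists of the PPT and EB exponents of some sequence of symmetries if and only if
$$\max(\alpha,2\alpha-1)\leq\beta\leq\alpha+1.$$
\end{enumerate}
\end{mainthm}

The region in (3) is the quadrilateral with vertices $(0,0)$, $(1,1)$, $(2,3)$ and $(0,1)$. The first three are attained by the orthogonal group, the diagonal orthogonal group and the trivial group. The table below lists some special cases. Its first five rows are the classes of \cite{NP24}, from which the value of $\beta$ in the first two rows is taken.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|}
\hline
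Symmetry & $\kappa_2$ & Exponents $(\alpha,\beta)$\\ \hline\hline
$(U,U)$ & $2/(d^2-d)$ & $(0,0)$\\ \hline
$(U,\overline U)$, orthogonal, hyperoctahedral & $1$ & $(0,0)$\\ \hline
DUC & $2$ & $\alpha=0$, $\beta\leq1$\\ \hline
CDUC, DOC & $d$ & $(1,1)$\\ \hline
No symmetry & $d^2$ & $(2,3)$\\ \hline\hline
Any irreducible representation & $\leq1$ & $\alpha=0$, $\beta\leq1$\\ \hline
Regular representation, $|G|=d$ & $d$ & $\alpha=1$, $\beta\leq2$\\ \hline
Weyl subgroup of order $N=d^\gamma$ & $d^2/N$ & $(2-\gamma,3-\gamma)$\\ \hline
$SU(2)$ acting on $n$ qubits, $d=2^n$ & $\frac1{n+1}\binom{2n}{n}$ & $(2,3)$\\ \hline
\end{tabular}
\end{center}
\medskip

The fourth vertex comes from the Weyl operators. For their subgroups we also determine the Schmidt number $\SN(\Phi)$ of the Choi matrix, up to logarithmic factors.

\begin{mainthm}\label{thmC}
Let $\pi_A=\pi_B$ be given by a group of Weyl operators on $\C^d$ which has $N$ elements modulo phases, and let $s\geq\ell^{11}$. Then $\kappa_2=d^2/N$, and w.h.p.
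$$r_0/\ell^{12}<\SN(\Phi)\leq\lceil\ell^5r_0\rceil,\qquad\text{where } r_0:=\min\big(d,\ d^3/(Ns)\big).$$
In particular, for $\ell^{11}\leq s\leq d/\ell^{12}$, a random Weyl channel ($N=d^2$) is w.h.p.\ PPT and not EB.
\end{mainthm}

The Choi matrices of Weyl channels are the Bell-diagonal states, among which bound entanglement has been observed numerically to be frequent for $d=3,4$; see the survey \cite{HPS24}. Theorem \ref{thmC} shows that it becomes typical in the ensemble considered here. PPT states of large Schmidt number are known to exist \cite{SWZ11,HLLM18,JL26}. Here Schmidt number at least $d/\ell^{24}$ is typical for random Bell-diagonal states with $s=\lceil\ell^{11}\rceil$.

Our last result concerns compositions. The PPT$^2$ conjecture asserted that the composition of two PPT channels is EB. It is disproved in the preprint \cite{Ope26}, and a counterexample made of DOC channels is reported in \cite{GNP26}. Generic versions hold for independent channels without symmetry \cite{CYZ18}, and for DOC channels with $s\geq d^{\varepsilon}$ \cite{NP24}.

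\begin{mainthm}\label{thmD}
Let $\Phi_1,\Phi_2$ be random covariant channels for the same symmetry, with environment dimensions $s_1,s_2$ and any joint distribution. If $s_1\to\infty$ and $s_1s_2\geq\ell^7(\eta/d)^2$, then w.h.p.\ $\Phi_1\circ\Phi_2$ is EB. In particular, this holds if $s_1,s_2\geq\ell^{7/2}\max(1,\kappa_2)$.
\end{mainthm}

Let us state the limits of these results. The powers of $\ell$ are not optimized, and Theorem \ref{thmA} says nothing about transitions below $\ell^{11}$. Some lower bound on $s$ is necessary, since DUC channels are w.h.p.\ not PPT for every fixed $s$ \cite{NP24}. Theorem \ref{thmB} describes all possible exponents, but it does not compute $\beta$ for every individual symmetry. Theorem \ref{thmD} leaves open a logarithmic window above the PPT threshold.

\smallskip
The paper is organized as follows. Section \ref{sec:model} introduces the model and collects the estimates that we need. Sections \ref{sec:PPT} and \ref{sec:EB} treat the PPT and EB properties for a general symmetry. Section \ref{sec:Weyl} is devoted to Weyl covariance and completes the proof of Theorem \ref{thmB}. Section \ref{sec:comp} deals with compositions. The appendix contains the statements quoted from the literature, labelled (R1)--(R6), and the technical proofs.

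\section{Random covariant channels and multiplicities}\label{sec:model}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $e_{ij}$ for the matrix units. The symbol $\lesssim$ hides an absolute constant, and $d$ is always assumed to be large. Integrals over $G$ use the Haar probability measure.

\subsection{Representations and twirling}

If $\rho\cong\bigoplus_\sigma\sigma\otimes I_{m_\sigma}$ and $n_\sigma=\dim\sigma$, then $\Inv(\rho)\cong\bigoplus_\sigma I_{n_\sigma}\otimes\M_{m_\sigma}$. The twirl $\T_\rho(Z)=\int\rho(g)Z\rho(g)^*\,dg$ is the orthogonal projection onto $\Inv(\rho)$. On the $\sigma$-block it acts by $Z\mapsto n_\sigma^{-1}I_{n_\sigma}\otimes\Tr_{n_\sigma}Z$. Note that $\kappa(\overline\rho)=\kappa(\rho)$. We put $\kappa_1:=\kappa(\pi)$.

\begin{lemma}\label{lem:kappa}
For all representations, $\kappa(\rho)\kappa(\rho')\leq\kappa(\rho\otimes\rho')\leq\kappa(\rho)\dim\rho'$. Moreover, $\kappa(\pi\otimes\pi)\leq\kappa(\pi\otimes\overline\pi)=\delta$. Consequently,
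$$\kappa_1^2\leq\kappa_2\leq\delta,\qquad \kappa_1\delta\leq\kappa_3,\qquad\eta\leq d\max(1,\kappa_2).$$
\end{lemma}
\begin{proof}
Let $\sigma,\sigma'$ attain $\kappa(\rho),\kappa(\rho')$. Any component of $\sigma\otimes\sigma'$ has dimension at most $n_\sigma n_{\sigma'}$, and its multiplicity in $\rho\otimes\rho'$ is at least $m_\sigma m_{\sigma'}$. This is the lower bound. The multiplicity of an irreducible $\tau$ in $\rho\otimes\rho'$ is
$$\dim\operatorname{Hom}_G(\tau\otimes\overline{\rho'},\rho)\leq\kappa(\rho)\dim(\tau\otimes\overline{\rho'}),$$
which gives the upper bound. By the character formula, the multiplicity of $\sigma$ in $\pi\otimes\pi$ or in $\pi\otimes\overline\pi$ is at most $n_\sigma\int|\Tr\pi(g)|^2dg=n_\sigma\delta$. Equality holds for the trivial component of $\pi\otimes\overline\pi$. The last claim follows from $\kappa_3\leq d\kappa_2$ and $\delta\leq d\kappa_1\leq d\sqrt{\kappa_2}$.
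\end{proof}

The Choi matrix $J(\Phi)=\sum_{ij}\Phi(e_{ij})\otimes e_{ij}$ acts on $\C^d\otimes\C^d$. The first factor is the output $B$, the second is the input $A$, and $\Gamma$ is the transposition on $A$. The channel is PPT if $J(\Phi)^\Gamma\geq0$. The Schmidt number of a positive matrix is the least $r$ for which it is a sum of matrices $vv^*$ with $v$ of Schmidt rank at most $r$. The channel is EB if $\SN(\Phi):=\SN(J(\Phi))=1$. We abbreviate
$$\T:=\T_{\pi_B\otimes\overline{\pi_A}},\qquad\T':=\T_{\pi_B\otimes\pi_A},\qquad\text{so that}\quad(\T Z)^\Gamma=\T'(Z^\Gamma).$$

We shall also rearrange the entries $Z_{i_1i_2,i_3i_4}$ of a bipartite matrix. For $F\subset\{1,2,3,4\}$, let $Z^{[F]}$ be the matrix with these entries whose rows are indexed by $(i_j)_{j\in F}$ and whose columns are indexed by the other indices. Thus $Z^{[14]}=Z^\Gamma$, and $Z^{[13]}$ is the realignment. For Hermitian $Z$ we have $\|Z^{[1]}\|^2=\|\Tr_AZ^2\|$ and $\|Z^{[2]}\|^2=\|\Tr_BZ^2\|$.

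\subsection{The random model}

Let $V:\C^d\to\C^d\otimes\C^s$ be a Haar isometry, and let $\Phi_V(Z)=\Tr_s(VZV^*)$. As in \cite{NP24}, the random covariant channel $\Phi$ is the twirl of $\Phi_V$, that is, $J(\Phi)=\T J(\Phi_V)$. We set
$$X:=d\,J(\Phi_V)-I,\qquad\widehat X:=\T X=d\,J(\Phi)-I.$$

The Gaussian counterpart of $X$ is
$$Y:=\frac1s\sum_{j=1}^s\xi_j\xi_j^*-I,$$
where the $\xi_j$ are independent standard complex Gaussian vectors in $\C^d\otimes\C^d$. For Hermitian $M$ we have $\E(\Tr MY)^2=\|M\|_2^2/s$.

The two models are coupled as in \cite{KNP21}. View the $\xi_j$ as the $d\times d$ blocks of a $ds\times d$ Ginibre matrix, and write its polar decomposition as $\sqrt{ds}\,VR^\top$. Then $V$ is a Haar isometry independent of $R$, and $R^2$ is distributed as the empirical covariance of $ds$ standard Gaussian vectors in $\C^d$. Moreover,
\begin{equation}\label{eq:coupling}
I+Y=S(I+X)S,\qquad S:=I\otimes R.
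\end{equation}
Conjugation by $S$ does not commute with the twirl. We therefore need a comparison that holds in every norm.

\begin{proposition}\label{prop:compare}
For every seminorm $\|\cdot\|_*$ on $\M_d\otimes\M_d$,
$$\E\|X\|_*\leq5\,\E\|Y\|_*,\qquad \E\|X-Y+S^2-I\|_*\lesssim s^{-1/2}\,\E\|Y\|_*.$$
\end{proposition}

The parameters $\kappa_2,\kappa_3,\delta$ control the rearrangements of $\widehat X$.

\begin{proposition}\label{prop:norms}
For all $s\geq1$,
\begin{gather*}
\E\|\widehat X^\Gamma\|\lesssim\ell\sqrt{\kappa_2/s},\qquad \E\|\widehat X^{[1]}\|+\E\|\widehat X^{[2]}\|\lesssim\ell\sqrt{\kappa_3/s},\\
\E\|\widehat X^{[13]}\|\lesssim\ell\sqrt{\delta/s},\qquad\E\|\widehat X\|\lesssim\sqrt{(\delta+\ell)/s}+(\delta+\ell)/s.
\end{gather*}
The same bounds hold for $\T Y$. In addition, for $p\geq6\ell$,
\begin{equation}\label{eq:moment}
\big(\E\|(\T Y)^\Gamma\|^p\big)^{1/p}\lesssim p\sqrt{\kappa_2/s}.
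\end{equation}
\end{proposition}

These propositions are proved in Appendices \ref{app:compare} and \ref{app:norms}.

\section{The PPT threshold}\label{sec:PPT}

Partial transposition maps $\Inv(\pi_B\otimes\overline{\pi_A})$ isometrically onto $\Inv(\pi_B\otimes\pi_A)$. A Gaussian element of the latter algebra is a direct sum of GUE matrices. It remains to show that this Gaussian approximation detects the extreme eigenvalues.

\begin{proof}[Proof of Theorem \ref{thmA}]
Put $\nu:=\sqrt{\kappa_2/s}$. Write $(\T Y)^\Gamma=\sum_jZ_j$ with independent summands $Z_j:=s^{-1}(\T(\xi_j\xi_j^*-I))^\Gamma$.

\emph{The Gaussian model.} For Hermitian $M$, the variance of $\Tr M(\T Y)^\Gamma$ is $\|\T'M\|_2^2/s$. So the Gaussian matrix with the same covariance is
$$\mathcal G=\frac1{\sqrt s}\bigoplus_\sigma\frac{1}{\sqrt{n_\sigma}}\,I_{n_\sigma}\otimes H_\sigma.$$
Here $\sigma$ runs over the components of $\pi_B\otimes\pi_A$, and the $H_\sigma$ are independent $m_\sigma\times m_\sigma$ GUE matrices with entries of variance one. In particular $\|\E\mathcal G^2\|=\nu^2$, and $\E|\la u|\mathcal G|v\ra|^2\leq1/s$ for unit vectors $u,v$.

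There are at most $d^2$ blocks. By (R1), w.h.p.\ every $\lambda_{\min}(H_\sigma)$ is within $O(\sqrt\ell)$ of its mean. That mean is at least $-2\sqrt{m_\sigma}$, and it equals $-(2+o(1))\sqrt{m_\sigma}$ for the blocks with $m_\sigma\geq\ell$. The other blocks have norm $O(\sqrt\ell)$. Therefore
\begin{equation}\label{eq:gauss}
\lambda_{\min}(\mathcal G)=-(2+o(1))\nu+O(\sqrt{\ell/s})\quad\text{w.h.p.}
\end{equation}

\emph{Universality.} Apply \eqref{eq:moment} to a single Gaussian vector, with $p=\log(d^6s)$. This gives
$$\bar\theta:=\big(\E\max_j\|Z_j\|^2\big)^{1/2}\leq s^{1/p}\big(\E\|Z_1\|^p\big)^{1/p}\lesssim\nu\,\frac{\log(ds)}{\sqrt s}\lesssim\nu\,\ell^{-9/2}.$$
We use (R3) with $\theta=C\nu\ell^{-9/4}$, for a large constant $C$, and with $t=3\ell$. By Markov's inequality, $\max_j\|Z_j\|\leq\theta$ w.h.p. The error term in (R3) is of order
$$\sqrt{\ell/s}+\nu\ell^{-3/4}\ell^{2/3}+\nu\ell^{-5/4}=o(1+\nu).$$
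Together with \eqref{eq:gauss}, this yields $\lambda_{\min}((\T Y)^\Gamma)=-2\nu+o(1+\nu)$.

\emph{Return to the Haar isometry.} Apply Proposition \ref{prop:compare} to the seminorm $Z\mapsto\|(\T Z)^\Gamma\|$. Its value on $S^2-I$ is at most $\|R^2-I\|$, which has mean $O(s^{-1/2})$ by (R1). Using Proposition \ref{prop:norms}, we get
$$\E\|\widehat X^\Gamma-(\T Y)^\Gamma\|\lesssim s^{-1/2}(1+\ell\nu)=o(1+\nu).$$
Since $dJ(\Phi)^\Gamma=I+\widehat X^\Gamma$, the theorem follows.
\end{proof}

\begin{remark}
If $\pi_B\cong\overline{\pi_A}$, Lemma \ref{lem:kappa} shows that the threshold is $4\dim\Inv(\pi)$. For covariance under the time evolution $e^{itH}$, with $\pi_A=\pi_B$, it is four times the largest degeneracy of $H\otimes I+I\otimes H$. Both statements are understood in the range $s\geq\ell^{11}$.
\end{remark}

\begin{remark}
Some relation between $\pi_A$ and $\pi_B$ is needed. Let the diagonal unitary group act trivially on the input and naturally on the output. Then $\kappa(\pi_B\otimes\pi_A)=d$, but every covariant channel has diagonal outputs and is EB.
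\end{remark}

\section{The entanglement breaking property}\label{sec:EB}

\subsection{Upper bounds}

We use a deterministic criterion. It is based on a Gaussian version of the familiar measure-and-prepare form of the depolarizing channel.

\begin{lemma}\label{lem:criterion}
There is a constant $c>0$ such that, for Hermitian $Z\in\M_d\otimes\M_d$ and $1\leq r\leq d$,
$$\max\big(\|Z\|,\ \|Z^\Gamma\|,\ r^{-1/2}\|Z^{[1]}\|\big)\leq c/\ell\quad\Longrightarrow\quad\SN(I+Z)\leq r.$$
\end{lemma}

The proof is given in Appendix \ref{app:criterion}.

\begin{proposition}\label{prop:upper}
If $s\geq\ell^5\delta$, then w.h.p.\ $\SN(\Phi)\leq\lceil\ell^5\kappa_3/s\rceil$.
\end{proposition}
\begin{proof}
We may assume that $r:=\lceil\ell^5\kappa_3/s\rceil\leq d$. By Proposition \ref{prop:norms} and $\kappa_2\leq\delta$, the three quantities in Lemma \ref{lem:criterion} have mean $O(\ell^{-3/2})$ for $Z=\widehat X$. Markov's inequality concludes the proof.
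\end{proof}

Together with Lemma \ref{lem:kappa}, this proves Theorem \ref{thmB}(1).

\subsection{Lower bounds}

Our witnesses are built from the random matrix itself, in the spirit of the mean width arguments of \cite{SWZ11,ASY14}. We write $P_\cE$ for the orthogonal projection onto a real space $\cE$ of Hermitian matrices, extended by complex linearity.

\begin{lemma}\label{lem:witness}
Let $s\geq\ell^{11}$. Let $\cE$ be a space of dimension $D\geq1$ consisting of Hermitian matrices $Z$ with $\T Z=Z$ and $\Tr_BZ=0$. Let $\Theta$ be a deterministic matrix with $\Theta\geq0$ or $\Theta^\Gamma\geq0$, and with $\Tr\Theta=o(D/(s\ell))$. Suppose that, w.h.p.,
$$\la v|P_\cE X|v\ra\leq\la v|\Theta|v\ra\quad\text{for all $v$ of Schmidt rank at most $r$.}$$
Then w.h.p.\ $\SN(\Phi)>r$.
\end{lemma}
\begin{proof}
The variable $\|P_\cE Y\|_2^2$ is a Gaussian polynomial of degree four with mean $D/s$. By (R4), it is w.h.p.\ at least $4D/(s\ell)$. Since $P_\cE(S^2-I)=0$, Proposition \ref{prop:compare} gives $\E\|P_\cE(X-Y)\|_2\lesssim\sqrt D/s$. Hence $\|P_\cE X\|_2^2\geq D/(s\ell)$ w.h.p.

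Next, $\|\Theta\|_2\leq\Tr\Theta$, so Proposition \ref{prop:compare} gives $\E|\Tr\Theta\widehat X|\leq5\Tr\Theta/\sqrt s$. Hence $\Tr\Theta(I+\widehat X)\leq2\Tr\Theta$ w.h.p. The matrix $P_\cE X$ is traceless and invariant, so w.h.p.
$$\Tr\big[(\Theta-P_\cE X)(I+\widehat X)\big]\leq2\Tr\Theta-\|P_\cE X\|_2^2<0.$$
This is incompatible with $\SN(I+\widehat X)\leq r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}(2)]
If $s\leq\kappa_2$, Theorem \ref{thmA} applies. We may therefore assume $\kappa_2<s\leq\kappa_2^2/(d\ell^5)$, which forces $s>\kappa_2>d\ell^5$.

Choose a component of $\pi_B\otimes\pi_A$ with dimension $n$ and multiplicity $m=\kappa_2n$. Let $\Pi$ be its isotypic projection. Let $\cE'$ consist of the Hermitian $Z\in\Inv(\pi_B\otimes\pi_A)$ with $Z=\Pi Z\Pi$ and $\Tr_BZ=0$. Put $\cE:=(\cE')^\Gamma$. Its dimension satisfies $D\geq m^2-d^2\geq m^2/2$.

Let $Z:=(P_\cE X)^\Gamma=P_{\cE'}(X^\Gamma)$. For any vector $v$ we have $\la v|Z|v\ra=\Tr XM_v$, where $M_v:=(P_{\cE'}(vv^*))^\Gamma$ and
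$$\|M_v\|_2\leq\|\T'(\Pi vv^*\Pi)\|_2\leq\|\Pi v\|^2/\sqrt n.$$
Choose a $d^{-10}$-net $\mathcal V$ in the set of unit product vectors, with $\log|\mathcal V|\lesssim d\ell$. By Bernstein's inequality, for Hermitian $M$ we have $|\Tr YM|\lesssim\|M\|_2(\sqrt{t/s}+t/s)$ with probability at least $1-2e^{-t}$. A union bound and Proposition \ref{prop:compare} give
$$\E\max_{v\in\mathcal V,\ \Pi v\neq0}\frac{|\la v|Z|v\ra|}{\|\Pi v\|^2}\lesssim\sqrt{\frac{d\ell}{ns}}.$$
So w.h.p.\ $\la v|\lambda\Pi-Z|v\ra\geq0$ on $\mathcal V$, where $\lambda:=\ell\sqrt{d/(ns)}\leq1$. Since $\|Z\|\leq\|X\|_2\leq d^2$, the same expression is then at least $-d^{-7}$ on all unit product vectors.

Partial transposition permutes the product states. Thus $\Theta:=\lambda\Pi^\Gamma+d^{-7}I$ dominates $P_\cE X$ on product vectors. Finally, $\Tr\Theta=\lambda nm+d^{-5}$, and
$$\frac{s\ell}{m^2}\Tr\Theta=\frac{\ell^2\sqrt{dns}}{m}+\frac{s\ell}{m^2d^5}\leq\frac{\ell^2\sqrt{ds}}{\kappa_2}+d^{-6}\leq\ell^{-1/2}+d^{-6}.$$
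Lemma \ref{lem:witness} applies with $r=1$.
\end{proof}

In conclusion, a symmetry with $\kappa_2\geq d^{1+\varepsilon}$ always has a polynomially wide range of $s$ in which the random channel is PPT but not EB. The next section shows that such a range can also exist when $\kappa_2=1$.

\section{Random Weyl covariant channels}\label{sec:Weyl}

Let $\mathbb A$ be an abelian group of order $q\geq2$. The \emph{Weyl operators} $W_a$, indexed by $a\in\mathbb A\times\widehat{\mathbb A}$, are the products of a translation and a character acting on $\C^q\cong\ell^2(\mathbb A)$. For $\mathbb A=\mathbb Z_2^n$ they are the Pauli operators, up to phases. The matrices $W_a/\sqrt q$ form an orthonormal basis of $\M_q\cong\C^q\otimes\C^q$, the \emph{Bell basis}. We have $W_bW_aW_b^*=\omega(b,a)W_a$ for a nondegenerate bicharacter $\omega$.

Fix a subgroup $\Lambda\subset\mathbb A\times\widehat{\mathbb A}$ of order $N$, and put
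$$G_\Lambda:=\{zW_b:|z|=1,\ b\in\Lambda\},\qquad m:=q^2/N.$$
To obtain all the exponents in Theorem \ref{thmB}, we add an orthogonal factor. For $k=1$ or $k\geq3$, consider the symmetry
\begin{equation}\label{eq:family}
G=G_\Lambda\times\mathcal O_k,\qquad\pi_A(g,O)=\pi_B(g,O)=g\otimes O,\qquad d=qk.
\end{equation}

\begin{lemma}\label{lem:family}
For the symmetry \eqref{eq:family}, we have $\kappa_2=\delta=m$. Moreover, $\kappa_3=qm$ if $k=1$, and $\kappa_3=3qm/k$ if $k\geq3$.
\end{lemma}
\begin{proof}
The invariant $\kappa$ is multiplicative for outer tensor products, so we treat the two groups separately.

Consider a tensor product of $j$ copies of the defining representation of $G_\Lambda$ or of its conjugate. Its character vanishes outside the scalars, which have Haar measure $1/N$. So each component $\sigma$ has multiplicity $n_\sigma q^j/N$, and $\kappa=q^j/N$.

The defining representation of $\mathcal O_k$ is real and irreducible, so $\kappa_2=\delta=1$. For $k\geq3$, its third tensor power contains the defining representation three times. The other components have multiplicities $1,2,1$ and dimensions $k(k-1)(k+4)/6$, $k(k^2-4)/3$ and $\binom k3$ \cite{Wey39}. The largest ratio is $3/k$.
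\end{proof}

A union bound over low rank vectors is too weak when $m$ is small. We use instead the chaining argument behind the restricted isometry property of Pauli measurements \cite{Liu11}; see also \cite{GMPT08,Aub09}.

\begin{proposition}\label{prop:Weyl}
For the symmetry \eqref{eq:family} and $s\geq\ell^{11}$, w.h.p.
$$\SN(\Phi)>\frac{qm}{k(s+m)\ell^{11}}.$$
\end{proposition}
\begin{proof}
Let $r$ be the integer part of the right-hand side. We may assume $r\geq1$.

\emph{The space $\cE$.} Each Bell vector $W_a/\sqrt q$ is an eigenvector of all $g\otimes\overline g$, $g\in G_\Lambda$, with character $\omega(\cdot,a)|_\Lambda$. These characters divide the Bell basis into $N$ classes of size $m$. The commutant $\cA$ of $g\otimes\overline g$ is the corresponding block diagonal algebra, of dimension $Nm^2=q^2m$. Let $P_\cA$ be the projection onto $\cA$, and let $\cE_0$ be the space of Hermitian $Z\in\cA$ with $\Tr_BZ=0$. The partial trace maps $\cA$ into the commutant of $\overline{G_\Lambda}$, which has dimension $m$. Hence $D:=\dim\cE_0\geq q^2m/2$.

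Let $K:\C^q\otimes\C^q\to\C^d\otimes\C^d$ be the isometry that adjoins the maximally entangled unit vector of $\C^k\otimes\C^k$. Then $\cE:=K\cE_0K^*$ satisfies the assumptions of Lemma \ref{lem:witness}. If $v$ has Schmidt rank at most $r$, then $K^*v$ has Schmidt rank at most $kr$. Identifying vectors with matrices, set
$$\mathcal U:=\{u\in\M_q:\|u\|_2\leq1,\ \operatorname{rank}u\leq kr\},\qquad M_u:=P_{\cE_0}\big(|u\ra\la u|\big),$$
and define the seminorm $\|Z\|_*:=\sup_{u\in\mathcal U}|\Tr(K^*ZKM_u)|$. Then
\begin{equation}\label{eq:dominate}
\la v|P_\cE X|v\ra\leq\|X\|_*\,\|K^*v\|^2\quad\text{whenever $v$ has Schmidt rank at most $r$.}
\end{equation}

\emph{A Gaussian process.} By Proposition \ref{prop:compare} and Lemma \ref{lem:decouple},
$$\E\|X\|_*\leq10\,\E\sup_{u\in\mathcal U}\Big|\frac1s\sum_{j=1}^s\la\zeta_j'|M_u|\zeta_j\ra\Big|,$$
where the $\zeta_j,\zeta_j'$ are independent standard Gaussian vectors in $\C^q\otimes\C^q$. Condition on the $\zeta_j'$, and put $\Sigma:=s^{-1}\sum_j\zeta_j'\zeta_j'^*$. The process is now Gaussian. Its increment between $u$ and $w$ has variance
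$$s^{-1}\Tr\big[(M_u-M_w)^2\Sigma\big]\leq s^{-1}\|P_\cA\Sigma\|\,\|M_u-M_w\|_2^2,$$
because $(M_u-M_w)^2\in\cA$. By (R1), applied to the $N$ blocks, $\E\|P_\cA\Sigma\|\lesssim(s+m)/s$.

Write $u_{\mathsf c}$ for the component of $u$ in a class $\mathsf c$, and let $\|u\|_W:=\max_a|\Tr W_a^*u|$. For vectors $x,y$ we have $\|P_\cA(|x\ra\la y|)\|_2^2=\sum_{\mathsf c}\|x_{\mathsf c}\|_2^2\|y_{\mathsf c}\|_2^2$. Since $|u\ra\la u|-|w\ra\la w|=|u-w\ra\la u|+|w\ra\la u-w|$, it follows that
$$\|M_u-M_w\|_2\leq2\max_{\mathsf c}\|(u-w)_{\mathsf c}\|_2\leq2\sqrt{m/q}\;\|u-w\|_W.$$

\emph{Chaining.} The set $\mathcal U$ contains $0$ and lies in $\sqrt{kr}\,B_1$, where $B_1$ is the unit ball of the trace norm. We use the first bound of (R6) for $\varepsilon\leq1/q$, and the second for $\varepsilon>1/q$. This gives $\int_0^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\lesssim\ell^3$. Dudley's inequality therefore yields
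$$\E\|X\|_*\lesssim\frac{\ell^3}{s}\sqrt{\frac{krm(s+m)}{q}}.$$
Let $\lambda$ be $\ell$ times the right-hand side. Then $\|X\|_*\leq\lambda$ w.h.p. By \eqref{eq:dominate}, we may take $\Theta=\lambda KK^*$ in Lemma \ref{lem:witness}. Indeed,
$$\frac{s\ell}{D}\Tr\Theta\leq\frac{2s\ell\lambda}{m}=2\ell^5\sqrt{\frac{kr(s+m)}{qm}}\leq2\ell^{-1/2}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Take $k=1$, so that $q=d$ and $r_0=\min(d,dm/s)$. The lower bound follows from Proposition \ref{prop:Weyl}, since $dm/(s+m)\geq r_0/2$. If $s\geq\ell^5m$, the upper bound follows from Proposition \ref{prop:upper} and Lemma \ref{lem:family}. Otherwise $\ell^5r_0\geq d$, and it is trivial. For $N=d^2$ we have $\kappa_2=1$, so the PPT property follows from Theorem \ref{thmA}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}(3)]
Suppose that a sequence of symmetries has exponents $(\alpha,\beta)$. Theorem \ref{thmA}, applied along subsequences, forces $\max(1,\kappa_2)=d^{\alpha+o(1)}$. Part (1) then gives $\beta\leq\alpha+1$, and part (2) gives $\beta\geq2\alpha-1$. Since EB channels are PPT, $\beta\geq\alpha$.

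Conversely, let $(\alpha,\beta)$ satisfy these inequalities, and put $x:=(1+\beta-\alpha)/2$. Then $1/2\leq x\leq1$ and $\alpha\leq2x$. For $j\to\infty$, use \eqref{eq:family} with Pauli operators and
$$q=2^{\lfloor xj\rfloor},\qquad k=2^{j+2}/q,\qquad m=\min\big(2^{\lfloor\alpha j\rfloor},q^2\big).$$
A subgroup of order $q^2/m$ exists, because this number is a power of two dividing $q^2$. We have $m=d^{\alpha+o(1)}$ and $qm/k=d^{\beta+o(1)}$. By Lemma \ref{lem:family} and Theorem \ref{thmA}, the PPT exponent is $\alpha$.

Let $s=\lceil d^t\rceil$ with $t>0$. If $t>\beta$, the channel is w.h.p.\ EB by part (1), since $\eta=d^{\beta+o(1)}$. If $\alpha\leq t<\beta$, Proposition \ref{prop:Weyl} gives $\SN(\Phi)\geq d^{\beta-t-o(1)}>1$ w.h.p. If $t<\alpha$, the channel is w.h.p.\ not PPT. So the EB exponent is $\beta$.
\end{proof}

\section{Compositions of random covariant channels}\label{sec:comp}

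The norms in Lemma \ref{lem:criterion} behave well under composition. No independence is needed, because the inequalities below are deterministic.

\begin{proof}[Proof of Theorem \ref{thmD}]
Let $\Delta(Z)=(\Tr Z)I/d$, and put $\Psi_i:=\Phi_i-\Delta$ and $X_i:=dJ(\Psi_i)$. Trace preservation gives $\Delta\circ\Psi_2=0$. Hence
$$dJ(\Phi_1\circ\Phi_2)=\big(\Phi_1(I)-\tfrac12I\big)\otimes I+\tfrac12(I+2Z),\qquad Z:=dJ(\Psi_1\circ\Psi_2).$$
The matrix $\Phi_1(I)-I$ is a twirl of $d^{-1}\Tr_AX$. By Proposition \ref{prop:compare} and (R1), its norm has mean $O(s_1^{-1/2})$. So the first term is w.h.p.\ separable.

The entries of $Z$ are
$$Z_{ca,c'a'}=\frac1d\sum_{b,b'}(X_1)_{cb,c'b'}(X_2)_{ba,b'a'}.$$
Thus $Z=d^{-1}\sum_{b,b'}P_{bb'}\otimes Q_{bb'}$, where $\sum P_{bb'}P_{bb'}^*=\Tr_AX_1^2$ and $\sum Q_{bb'}^*Q_{bb'}=\sum Q_{bb'}Q_{bb'}^*=\Tr_BX_2^2$. We apply the inequality $\|\sum P\otimes Q\|^2\leq\|\sum PP^*\|\,\|\sum Q^*Q\|$ to $Z$ and to $Z^\Gamma$. We also note that $Z^{[1]}=d^{-1}X_1^{[1]}(I\otimes X_2^{[13]})$, up to the order of the indices. This gives
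$$\max(\|Z\|,\|Z^\Gamma\|)\leq\tfrac1d\|X_1^{[1]}\|\,\|X_2^{[2]}\|,\qquad\|Z^{[1]}\|\leq\tfrac1d\|X_1^{[1]}\|\,\|X_2^{[13]}\|.$$
By Proposition \ref{prop:norms}, each norm of a rearrangement of $X_i$ appearing here is w.h.p.\ at most $\ell^{9/8}\sqrt{\eta/s_i}$. The three norms of $Z$ are then at most $\ell^{9/4}\eta/(d\sqrt{s_1s_2})\leq\ell^{-5/4}$. By Lemma \ref{lem:criterion}, $I+2Z$ is separable. The last assertion follows from $\eta\leq d\max(1,\kappa_2)$.
\end{proof}

\begin{remark}
For DOC channels $\eta=3d-2$, so $s_1\to\infty$ and $s_1s_2\geq9\ell^7$ suffice. For Weyl channels $\eta=d$. Thus, at $s=\lceil\ell^{11}\rceil$, a random Weyl channel is w.h.p.\ PPT with Schmidt number at least $d/\ell^{24}$, while its square is EB.
\end{remark}

\appendix

\section{Quoted results and technical proofs}

\subsection{Results from the literature}

Besides the inequalities of Bernstein and Dudley \cite{Ver18}, we use the following facts.

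\begin{itemize}
\item[(R1)] \cite{Ver18,AS17} The empirical covariance $\Sigma$ of $n$ standard Gaussian vectors in $\C^m$ satisfies $\|\Sigma-I\|\lesssim\sqrt{(m+t)/n}+(m+t)/n$ with probability at least $1-2e^{-t}$. For an $m\times m$ GUE matrix with entries of variance one, $\E\lambda_{\max}\leq2\sqrt m$ and $\E\lambda_{\max}/\sqrt m\to2$. Moreover, $\PP(|\lambda_{\max}-\E\lambda_{\max}|>t)\leq2e^{-t^2/2}$.

\item[(R2)] \cite{HP93,Pis03} Let $\xi,\xi'$ be independent standard Gaussian vectors, let $A_{ij}$ be matrices, and let $p\geq2$. Two applications of the noncommutative Khintchine inequality give
$$\Big(\E\Big\|\sum_{i,j}\xi_i\overline{\xi_j'}A_{ij}\Big\|_p^p\Big)^{1/p}\lesssim p\max_{\mathbf A}\|\mathbf A\|_p.$$
Here $\mathbf A$ runs over four block matrices: the row of all the $A_{ij}$, their column, $\sum A_{ij}\otimes e_{ij}$, and $\sum A_{ij}\otimes e_{ji}$.

\item[(R3)] \cite[Theorem 2.7]{BvH24} Let $Z=\sum_jZ_j$ be a sum of independent centered Hermitian $n\times n$ matrices, and let $\mathcal G$ be the centered Gaussian matrix with the same covariance. Put $\nu^2=\|\E Z^2\|$, $\nu_*^2=\sup_{\|u\|=\|v\|=1}\E|\la u|Z|v\ra|^2$ and $\bar\theta^2=\E\max_j\|Z_j\|^2$. Let $t\geq0$ and $\theta\geq\sqrt{\bar\theta\nu}+\sqrt2\,\bar\theta$. With probability at least $1-ne^{-t}$, either $\max_j\|Z_j\|>\theta$, or the Hausdorff distance between the spectra of $Z$ and $\mathcal G$ is
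$$\lesssim\nu_*t^{1/2}+\theta^{1/3}\nu^{2/3}t^{2/3}+\theta t.$$

\item[(R4)] \cite{CW01} A nonzero polynomial $f$ of degree at most four in Gaussian variables satisfies $\PP(|f|\leq\varepsilon\E|f|)\lesssim\varepsilon^{1/4}$.

\item[(R5)] \cite{GB02} If $Z$ is a Hermitian bipartite matrix with $\|Z\|_2\leq1$, then $I+Z$ is separable.

\item[(R6)] \cite[Eqs.~(20), (21)]{Liu11}, following \cite{GMPT08}. Let $\mathcal N(\varepsilon)$ be the covering number of the trace norm unit ball of $\M_q$ in the norm $\max_a|\Tr W_a^*u|$, where the $W_a$ are $q^2$ unitaries. Then $\mathcal N(\varepsilon)=1$ for $\varepsilon\geq1$. For $\varepsilon<1$,
$$\log\mathcal N(\varepsilon)\lesssim q^2\log(3/\varepsilon)\qquad\text{and}\qquad\log\mathcal N(\varepsilon)\lesssim\varepsilon^{-2}\log^4q.$$
\end{itemize}

\subsection{Comparison of the Haar and Gaussian models}\label{app:compare}

Let $Y':=s^{-1}\sum_j\xi_j\xi_j'^*$, where $(\xi_j')$ is an independent copy of $(\xi_j)$. The following decoupling lemma is standard and holds in any dimension.

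\begin{lemma}\label{lem:decouple}
For every seminorm and every $p\geq1$, the $L^p$ norms of $\|Y\|_*$ and $\|Y'\|_*$ are within a factor $2$ of each other. Moreover, $\E\|M_1YM_2\|_*\leq4\|M_1\|\|M_2\|\,\E\|Y\|_*$ for deterministic $M_1,M_2$.
\end{lemma}
\begin{proof}
For $|z|=1$, let $Y_z$ be the copy of $Y$ formed from the vectors $(\xi_j+z\xi_j')/\sqrt2$. The copies $Y_1$ and $Y_{-1}$ are independent and centered, and $Y_1-Y_{-1}=Y'+Y'^*$. Since $Y'^*$ has the law of $Y'$, Jensen's inequality gives one direction. The other follows from $Y'=\frac12\sum_{z^4=1}zY_z$.

If $M$ is a contraction, then $M\xi$ is a conditional expectation of the standard Gaussian vector $M\xi+(I-MM^*)^{1/2}\xi''$, where $\xi''$ is an independent copy of $\xi$. Applying this to both families of vectors gives $\E\|M_1Y'M_2\|_*\leq\|M_1\|\|M_2\|\E\|Y'\|_*$. The last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
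We average over the positive part of the polar decomposition, as in the classical comparison of Haar and Gaussian matrices \cite{MP81}. The law of $R$ is unitarily invariant and $\E R^2=I$. Hence, for $M\in\M_d$,
$$\E[RMR]=aM+(1-a)\frac{\Tr M}{d}I,\qquad a=\frac{\E(\Tr R)^2-1}{d^2-1}\leq1.$$
We have $\E\Tr R^2=d$ and $\E\Tr R^4=d(1+1/s)\leq2d$. H\"older's inequality gives $(\E\Tr R)^2\geq d^2/2$, so $a\geq1/3$.

Let $PZ:=d^{-1}(\Tr_AZ)\otimes I$. By \eqref{eq:coupling} and independence, $\E[Y\mid X]=aX+(1-a)PX$. Therefore
$$X=a^{-1}\,\E\big[Y-(1-a)PY\mid X\big].$$
The matrix $PY$ is an average of matrices $(I\otimes U)Y(I\otimes U)^*$, each having the law of $Y$. So $\E\|PY\|_*\leq\E\|Y\|_*$, and the first bound follows with constant $(2-a)/a\leq5$.

For the second bound, \eqref{eq:coupling} gives
$$Y-X-(S^2-I)=(S-I)XS+X(S-I).$$
Condition on $R$. Apply the first bound to the seminorms $Z\mapsto\|(S-I)ZS\|_*$ and $Z\mapsto\|Z(S-I)\|_*$, and then use Lemma \ref{lem:decouple}. The resulting bound is
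$$20\,\E\big[\|R-I\|(\|R\|+1)\big]\,\E\|Y\|_*.$$
The first expectation is $O(s^{-1/2})$ by (R1).
\end{proof}

\subsection{Norms of the twirled matrix}\label{app:norms}

For a linear map $L$ from $\M_n$ to the $m_1\times m_2$ matrices, let $b(L)$ be the largest operator norm of the four block matrices in (R2), with $A_{ij}=L(e_{ij})$.

\begin{lemma}\label{lem:chaos}
Let $Y$ be formed from $s$ Gaussian vectors in $\C^n$. For $p\geq\max(2,\log(nm_1m_2))$,
$$\big(\E\|L(Y)\|^p\big)^{1/p}\lesssim p\,b(L)/\sqrt s.$$
\end{lemma}
\begin{proof}
Replace $Y$ by $Y'$ using Lemma \ref{lem:decouple}, and apply (R2). Summing over $s$ independent copies multiplies the Schatten norms of the row and the column by $\sqrt s$. It multiplies those of the other two block matrices by $s^{1/p}\leq\sqrt s$. For this range of $p$, the Schatten $p$-norms of the block matrices of $L$ are at most $e$ times their operator norms.
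\end{proof}

Multiplicities enter through the next lemma, in which $\vect M$ denotes a matrix $M$ viewed as a column vector.

\begin{lemma}\label{lem:Schur}
For representations $\rho_1,\rho_2$ and any continuous unitary-valued function $U$ on $G$,
$$\Big\|\int\vect\rho_1(g)\,(\vect\rho_2(g))^*\otimes U(g)\,dg\Big\|\leq\sqrt{\kappa(\rho_1)\kappa(\rho_2)}.$$
\end{lemma}
\begin{proof}
By Schur orthogonality, the nonzero eigenvalues of $\int\vect\rho(g)(\vect\rho(g))^*dg$ are the ratios $m_\sigma/n_\sigma$. Hence $\int\|((\vect\rho(g))^*\otimes I)u\|^2dg\leq\kappa(\rho)\|u\|^2$ for every vector $u$. Test the operator in the statement between two unit vectors, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:norms}]
By Proposition \ref{prop:compare}, it suffices to treat $\T Y$. Put $(\pi_1,\pi_2,\pi_3,\pi_4):=(\pi_B,\overline{\pi_A},\overline{\pi_B},\pi_A)$. For $F\subset\{1,2,3,4\}$, put $\kappa[F]:=\kappa(\bigotimes_{j\in F}\pi_j)$, with $\kappa[\emptyset]=1$. The map $L_F(Z):=(\T Z)^{[F]}$ has coefficients
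$$\int\prod_{j=1}^4\pi_j(g)_{i_ji_j'}\,dg,$$
where $(i_j)$ indexes the entries of $\T Z$, and $(i_j')$ those of $Z$.

Each of its four block matrices has rows indexed by $(i_j)_{j\in F}$ and $(i_j')_{j\in F'}$. Here $F'$ is one of $\emptyset$, $\{1,2\}$, $\{3,4\}$, $\{1,2,3,4\}$. In such a matrix, $\pi_j(g)$ appears as a column vector if $j\in F\cap F'$, and as a row vector if $j\notin F\cup F'$. Otherwise it appears as a unitary matrix, possibly transposed. Lemma \ref{lem:Schur} thus gives
$$b(L_F)^2\leq\max_{F'}\ \kappa[F\cap F']\;\kappa[(F\cup F')^c].$$
Combining this with Lemma \ref{lem:kappa}, we find
\begin{align*}
F=\{1,4\}:&\qquad b(L_F)^2\leq\max(\kappa_2,\kappa_1^2)=\kappa_2,\\
F=\{1,3\}:&\qquad b(L_F)^2\leq\max(\delta,\kappa_1^2)=\delta,\\
F=\{1\}\text{ or }\{2\}:&\qquad b(L_F)^2\leq\max(\kappa_3,\kappa_1\delta,\kappa_1)=\kappa_3.
\end{align*}
Lemma \ref{lem:chaos} now proves \eqref{eq:moment} and all the other bounds, except the one on $\|\T Y\|$.

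For that bound, note that $\T(I+Y)=\bigoplus_\sigma I_{n_\sigma}\otimes\Sigma_\sigma$, where $\sigma$ runs over the components of $\pi_B\otimes\overline{\pi_A}$. Each $\Sigma_\sigma$ is the empirical covariance of $n_\sigma s$ standard Gaussian vectors in $\C^{m_\sigma}$. Since $m_\sigma/n_\sigma\leq\delta$, it remains to use (R1) and a union bound over at most $d^2$ blocks.
\end{proof}

\subsection{The Schmidt number criterion}\label{app:criterion}

\begin{proof}[Proof of Lemma \ref{lem:criterion}]
Put $M:=d^{-1}\Tr_AZ$ and $Z_0:=4(Z-M\otimes I)$. Then $\|M\|\leq\|Z\|$, and
$$I+Z=(\tfrac12I+M)\otimes I+\tfrac14(2I+Z_0).$$
The first term is separable. We have $\Tr_AZ_0=0$ and $\Tr_AZ_0^2=16(\Tr_AZ^2-dM^2)$. So $Z_0$ satisfies the hypothesis with $8c$ in place of $c$. It suffices to prove that $\SN(2I+Z_0)\leq r$.

Let $x$ be a $d\times r$ matrix of independent standard complex Gaussians, and put
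$$H:=r^{-1}(I\otimes x^*)Z_0(I\otimes x)\in\M_d\otimes\M_r.$$
Wick's formula gives $\E[xx^*Qxx^*]=r^2Q+r(\Tr Q)I$ for $Q\in\M_d$. Hence
\begin{equation}\label{eq:round}
I+Z_0=r^{-1}\,\E\big[(I\otimes x)(I+H)(I\otimes x^*)\big].
\end{equation}

Write $Z_0=\sum Z_{aa'}\otimes e_{aa'}$. Then $H=L(\xi\xi^*-I)$, where $\xi=\vect\overline x$ and $L(e_{ai,a'j})=r^{-1}Z_{aa'}\otimes e_{ij}$. Here we used $L(I)=0$. The row and the column of $L$ have norm $r^{-1/2}\|Z_0^{[1]}\|$. Its other two block matrices have norms $\|Z_0\|$ and $\|Z_0^\Gamma\|/r$. Thus $b(L)\leq8c/\ell$. Let $p:=10\ell$. By Lemma \ref{lem:chaos} with $s=1$, we have $(\E\|H\|^{2p})^{1/2p}\leq1/e$ if $c$ is small enough.

Split $I+H$ into its positive and negative parts in \eqref{eq:round}. This gives $I+Z_0=Q_+-Q_-$ with $Q_\pm\geq0$. We have $\SN(Q_+)\leq r$, because positive matrices on $\C^d\otimes\C^r$ have Schmidt number at most $r$. Since $(I+H)_-\leq\|H\|^pI$,
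$$\|Q_-\|_2\leq\Tr Q_-\leq\frac dr\,\E\big[\|x\|_2^2\|H\|^p\big]\leq2d^2e^{-p}\leq1.$$
By (R5), $I-Q_-$ is separable. So $2I+Z_0=Q_++(I-Q_-)$ has Schmidt number at most $r$.
\end{proof}

\end{document}
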